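# On the Extensions of Monotone Superposition Operators to the Bidual and to All Higher Duals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when a maximal monotone superposition operator on a Banach function space $X$ of $\mathbb R^d$-valued functions is of type (D). In that case its inverted extension to the bidual is the product of another superposition operator and a subdifferential. If $X=E^d$, where $E$ is any Köthe space, every such operator is of type (D), and so are all its successive extensions. No growth condition or potential is required. Under an interiority condition, the same holds for the associated differential operators. On anisotropic spaces the conclusion may fail. Among the spaces equal to their second associate, we characterize those on all of whose powers it holds. Finally, for superposition operators and for linear operators, type (D\*) already implies that all further extensions are of type (D).

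*Keywords:* Monotone operator, type (D), type (D\*), superposition operator, Banach function space, bidual

*2020 Mathematics Subject Classification:* 47H05, 47H30, 46E30, 46B10

## 1. Introduction

Gossez [7, 9] introduced operators of type (D) in order to carry the theory of monotone operators beyond reflexive spaces, as is needed for boundary value problems with rapidly or slowly growing coefficients [8]. Marques Alves and Svaiter [13, 14, 15, 16] characterized this class by convex representations. It has a good calculus [20, 22], whereas the sum theorem fails for general maximal monotone operators [23].

An operator $T$ of type (D) on $X$ has a unique maximal monotone extension to the bidual, whose inverse is an operator $T^\sharp$ on $X^*$. Rocco [17] called $T$ of type (D\*) when $T^\sharp$ is again of type (D). He proved a density theorem for this class, noted that it contains the subdifferentials, and asked how the three classes compare. Bueno and Svaiter [4] found a linear operator of type (D) that is not of type (D\*). To our knowledge, it has remained undecided whether the nonlinear, nonpotential operators that arise in boundary value problems are of type (D\*).

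We answer this question for superposition operators, that is, those given by a pointwise relation $(u(\omega),v(\omega))\in G_\omega$. Here $G_\omega\subseteq\mathbb R^d\times\mathbb R^d$ is a measurable field of maximal monotone graphs over a complete $\sigma$-finite measure space. The function $u$ lies in a function space $X$, the function $v$ lies in the associate space $X'$, and we assume that at least one such pair exists. The relation then has a unique maximal monotone extension $T$ in $X\times X^*$. Say that $T$ is of type $(\mathrm D^\infty)$ if $T,T^\sharp,T^{\sharp\sharp},\dots$ are all of type (D). Our results are the following.

1. $T$ is of type (D) exactly when its graph is asymptotically a rectangle on sets shrinking to the empty set. In that case $T^\sharp$ is the product of a superposition operator on $X'$ and a subdifferential on the singular part of $X^*$ (Theorem 3.4).
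2. For these operators (D\*) implies $(\mathrm D^\infty)$. If $X=X''$, then (D) already implies $(\mathrm D^\infty)$ (Corollary 3.5).
3. If $X=E^d$ for a Köthe space $E$, then $T$ is always of type $(\mathrm D^\infty)$ (Theorem 4.3). Under an interiority condition, so are the operators in divergence form built from $T$ (Corollary 5.2).
4. For $X=X''$, a separation property of $X$ is necessary and sufficient for this to hold on all powers of $X$ (Theorem 4.4). A smooth, strictly monotone map of the plane can give an operator that is not of type (D) on its own energy space (Example 4.5).
5. For linear maximal monotone operators on any Banach space, (D\*) also implies $(\mathrm D^\infty)$, and amounts to (D) together with a weak compactness condition (Theorem 6.1).

We do not claim that (D\*) implies $(\mathrm D^\infty)$ outside these two classes.

The closest earlier results concern the potential case. Rockafellar [18] computed conjugates of integral functionals on $L^\infty$ as an integral plus a support function of the singular part; see Kozek [10] for Orlicz spaces. Lemma 3.1 follows their method. Without a potential, the singular functionals on $X$ and on $X'$ can interact, and this interaction is what decides the type. The rotation $(x,x^*)\mapsto(-x^*,x)$ of Bueno and Svaiter [5], taken on $L^1\times L^\infty$, is an earlier instance of it. For linear operators, type (D) was characterized in [1, 2].

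Section 2 fixes notation and proves two lemmas on function spaces. Section 3 computes the extensions, and Section 4 studies the role of the space. Section 5 treats sums, compositions and differential operators, and Section 6 treats linear operators.

## 2. Notation and Preliminary Facts

All Banach spaces are real and are regarded as subspaces of their biduals. An operator is identified with its graph. Its domain and range are $\mathcal D(T)$ and $\mathcal R(T)$. Every duality product is written $\pi$ or $\langle\cdot,\cdot\rangle$, and $\top$ exchanges the factors of a product.

For a monotone $T\subseteq X\times X^*$, let $\mathcal H_T$ be the family of lower semicontinuous convex functions $h\ge\pi$ with $h=\pi$ on $T$. Put
$$\varphi_T(x,x^*)=\sup_{(y,y^*)\in T}\{\langle x,y^*\rangle+\langle y,x^*\rangle-\langle y,y^*\rangle\}.$$
If $T$ is maximal, then $\varphi_T$ is the least element of $\mathcal H_T$, and $T=\{h=\pi\}$ for every $h\in\mathcal H_T$.

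Let $\widetilde T$ be the set of points of $X^{**}\times X^*$ that are monotonically related to $T$, and put $T^\sharp=\widetilde T^{-1}$. A maximal monotone $T$ is *of type (D)* if each point of $\widetilde T$ is the weak\*$\times$norm limit of a bounded net in $T$. We always include maximality in this term.

**Theorem 2.1 ([13, 14, 15, 16]).** *Let $X$ be a Banach space.*

(a) *Let $h$ be a proper lower semicontinuous convex function on $X\times X^*$ with $h\ge\pi$ and $h^*\ge\pi$. Then $\{h=\pi\}$ is maximal monotone and equals $\{(x,x^*):h^*(x^*,x)=\langle x,x^*\rangle\}$.*

(b) *Let $T$ be maximal monotone and $h\in\mathcal H_T$. Then $T$ is of type (D) if and only if $h^*\ge\pi$ on $X^*\times X^{**}$. In that case $T^\sharp$ is maximal monotone and $h^*\in\mathcal H_{T^\sharp}$.*

**Definition 2.2.** $T$ is *of type (D\*)* if $T$ and $T^\sharp$ are of type (D). It is *of type $(\mathrm D^\infty)$* if $T,T^\sharp,T^{\sharp\sharp},\dots$ are all of type (D).

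The first notion agrees with [17, Definition 4.5], by [17, Corollary 3.3].

**Remark 2.3.** By Theorem 2.1, a maximal monotone $T$ is of type $(\mathrm D^\infty)$ if and only if all iterated conjugates of one, equivalently every, $h\in\mathcal H_T$ majorize $\pi$. The types are invariant under isomorphisms and translations. Subdifferentials of proper lower semicontinuous convex functions are of type $(\mathrm D^\infty)$, with $(\partial f)^\sharp=\partial f^*$. By adding representations, a product $S\times T$ of maximal monotone operators is of type (D) exactly when both factors are, and then $(S\times T)^\sharp=S^\sharp\times T^\sharp$.

Fix a complete $\sigma$-finite measure space $(\Omega,\mu)$. Null sets are ignored. A sequence of measurable sets is *exhausting* if it increases to $\Omega$, and *vanishing* if it decreases to $\emptyset$.

**Definition 2.4.** A *function space* is a Banach space $X$ of measurable functions $\Omega\to\mathbb R^d$ with the following properties.

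(a) If $u\in X$ and $\theta\in L^\infty$ is scalar, then $\theta u\in X$ and $\|\theta u\|\le\|\theta\|_\infty\|u\|$.

(b) There are an exhausting sequence $(\Omega_n)$ of sets of finite measure and constants $c_n$ such that $1_{\Omega_n}\xi\in X$ for $\xi\in\mathbb R^d$ and $\int_{\Omega_n}|u|\le c_n\|u\|$ for $u\in X$.

For $d=1$ these are the Köthe spaces, that is, the Banach ideal spaces with full support [25, Chapter 15]. They include $c_0$ and the Lebesgue, Orlicz and Lorentz Banach spaces. The *associate space* $X'$ consists of the measurable $v$ with
$$\|v\|=\sup_{\|u\|\le1}\int|u\cdot v|<\infty .$$
It is a function space with the same sets $\Omega_n$, and a closed subspace of $X^*$. As usual, $X\subseteq X''$ continuously and $X'''=X'$.

We call $s\in X^*$ *singular* if there is an exhausting sequence $(F_n)$ such that $s(u)=0$ whenever $u\in X$ is bounded and vanishes outside some $F_n$. Such a sequence is said to be *adapted* to $s$. Any smaller exhausting sequence is also adapted, so the singular functionals form a vector space $X^s$. The following decomposition is classical.

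**Lemma 2.5.** *$X^*=X'\oplus X^s$, and the projections are continuous.*

*Proof.* Let $x^*\in X^*$. Apply the Yosida–Hewitt theorem [24] to each coordinate on each $\Omega_n$. This gives a measurable $v$ and an exhausting sequence $F_n\subseteq\Omega_n$ such that $x^*(u)=\int u\cdot v$ for bounded $u$ vanishing outside $F_n$. For arbitrary $u\in X$, test this identity with $\operatorname{sgn}(u\cdot v)1_{F_n\cap\{|u|\le n\}}u$ and let $n\to\infty$. We obtain $v\in X'$ and $\|v\|\le\|x^*\|$. The functional $x^*-v$ is singular, and clearly $X'\cap X^s=\{0\}$. $\square$

Applying the lemma to $X'$ as well, we get $X^{**}=X''\oplus(X')^s\oplus(X^s)^*$, with duality product
$$\langle u+t+\zeta,\;v+s\rangle=\int u\cdot v+t(v)+\zeta(s).\tag{1}$$

The next lemma is a matrix form of Lozanovskii's factorization theorem [12]. Its proof combines the logarithmic functional of [6] with the determinant argument of [11]. We write $P^{-\mathsf t}$ for the inverse transpose of a matrix $P$.

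**Lemma 2.6.** *Let $X$ be a function space and let $g\in L^1$ be strictly positive. There is a measurable field $P$ of invertible $d\times d$ matrices such that $\theta\mapsto P\theta$ and $\theta\mapsto gP^{-\mathsf t}\theta$ are bounded maps of $L^\infty(\Omega;\mathbb R^d)$ into $X$ and $X'$, respectively. Either one of the two maps can be given arbitrarily small norm.*

*Proof.* The matrix fields whose columns lie in $X$ form a Banach space under $\|P\|=\sup\{\|P\theta\|:\|\theta\|_\infty\le1\}$.

First let $B\subseteq\Omega_n$ be a set on which $g$ is bounded. On the closed subspace of fields vanishing outside $B$, consider
$$F(P)=\|P\|-\int_Bg\log|\det P| .$$
For each $\varepsilon>0$ we have $\log|\det P|\le\varepsilon|P|+c_\varepsilon$ pointwise, and $\int_B|P|\le c\|P\|$. Hence $F$ is bounded below, and it is lower semicontinuous by Fatou's lemma. It is finite at $1_BI$. Ekeland's principle gives $P$ with $F(P)<\infty$ and
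$$F(P)\le F(Q)+\tfrac12\|Q-P\|\quad\text{for all }Q.$$
In particular, $P$ is invertible on $B$. The choice $Q=P/2$ yields $\|P\|\le3d\int_Bg$.

Given $w\in X$, let $\theta$ be the unit vector in the direction of $P^{-1}w$ at the points of $B$ where $w\ne0$, and let $\theta=0$ elsewhere. For $\tau>0$ take $Q=P+\tau w\theta^{\mathsf t}$. Then $\|Q-P\|\le\tau\|w\|$, and $\det Q=(1+\tau|P^{-1}w|)\det P$ on $B$. Therefore
$$\int_Bg\log(1+\tau|P^{-1}w|)\le\tfrac32\tau\|w\|.$$
Dividing by $\tau$ and letting $\tau\downarrow0$ gives $\int_Bg|P^{-1}w|\le\frac32\|w\|$.

Now partition $\Omega$ into sets $B_1,B_2,\dots$ of this kind, with $\int_{B_k}g\le4^{-k}$ for $k\ge2$. Let $P_k$ be the corresponding fields. The series $P=\sum_k2^kP_k$ converges in norm, and $\int g|P^{-1}w|\le\frac32\|w\|$ for all $w\in X$. Thus both maps are bounded. For the last assertion, multiply $P$ by a positive constant. $\square$

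For $d=1$ the lemma says that $g=ef$ with positive $e\in X$ and $f\in X'$.

We shall also use the following observation. If $0\le g_0\in L^1$ and $(B_n)$ is vanishing, there is a strictly positive $g\in L^1$ with
$$g\ge g_0,\qquad\|1_{B_n}g_0/g\|_\infty\to0.\tag{2}$$
Indeed, choose increasing $n_k$ with $\int_{B_{n_k}}g_0\le2^{-k}$, and add a strictly positive integrable function to $(1+\sum_k1_{B_{n_k}})g_0$.

## 3. Extensions of Superposition Operators to the Bidual

Let $X$ be a function space, and let $\omega\mapsto G_\omega$ be a measurable multifunction whose values are maximal monotone subsets of $\mathbb R^d\times\mathbb R^d$. We refer to [19, Chapter 14] for measurability. Put
$$A=\{(u,v)\in X\times X':(u(\omega),v(\omega))\in G_\omega\text{ a.e.}\}.$$
**We always assume that $A\ne\emptyset$.** Two elements of $A$ can be pasted along any measurable set to give another one.

The pairs $(X',G^\top)$ and $(X'',G)$ define in the same way sets $A'\subseteq X'\times X''$ and $A''=(A')^{-1}$. Note that $\mathcal R(A)\subseteq\mathcal D(A')$, with equality if $X=X''$.

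For $u\in X''$ and $v\in X'$, set
$$\gamma(u,v)(\omega)=\sup_{(\xi,\eta)\in G_\omega}-(u(\omega)-\xi)\cdot(v(\omega)-\eta),\qquad\Gamma(u,v)=\int\gamma(u,v).$$
By the maximality of $G_\omega$, we have $\gamma\ge0$, and $\Gamma(u,v)=0$ exactly when $(u,v)\in A''$. For $s\in X^s$ and $t\in(X')^s$, set
$$p(s)=\sup_{w\in\mathcal D(A)}s(w),\qquad p'(t)=\sup_{y\in\mathcal D(A')}t(y),\qquad\Sigma(s,t)=\sup_{(w,y)\in A}\{s(w)+t(y)\}.$$
These functions are proper, sublinear and lower semicontinuous, and $\Sigma(s,t)\le p(s)+p'(t)$.

**Lemma 3.1.** *For all $u\in X''$, $v\in X'$, $s\in X^s$ and $t\in(X')^s$,*
$$\sup_{(w,y)\in A}\Big\{s(w)+t(y)-\int(u-w)\cdot(v-y)\Big\}=\Gamma(u,v)+\Sigma(s,t).$$

*Proof.* The inequality $\le$ is clear. For the converse, fix $(w,y)\in A$ and put $\gamma_0=-(u-w)\cdot(v-y)\in L^1$. Let $(w_j,y_j)_{j\ge1}$ be a Castaing representation of $G$. Let $\gamma_k$ be the pointwise maximum of $\gamma_0$ and the functions $-(u-w_j)\cdot(v-y_j)$, $j\le k$. Then $\gamma_k\uparrow\gamma(u,v)$.

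Fix $k$, and let $(\hat w,\hat y)$ be a measurable selection of $G$ at which $\gamma_k$ is attained. Take an exhausting sequence $F_n\subseteq\Omega_n$, adapted to $s$ and $t$, such that $\hat w-w$ and $\hat y-y$ are bounded on each $F_n$. The pair $(w,y)+1_{F_n}(\hat w-w,\hat y-y)$ lies in $A$, and $s$ and $t$ have the same values at it as at $(w,y)$. So the supremum is at least
$$s(w)+t(y)+\int_{F_n}\gamma_k+\int_{\Omega\setminus F_n}\gamma_0 .$$
Let $n\to\infty$ and then $k\to\infty$, by monotone convergence. Finally take the supremum over $(w,y)$. $\square$

For a vanishing sequence $\mathcal B=(B_n)$, define a continuous seminorm on $X\times X'$ by
$$\rho_{\mathcal B}(w,y)=\lim_n\big(\|1_{B_n}w\|+\|1_{B_n}y\|\big).$$
The sequence under the limit is nonincreasing.

**Lemma 3.2.** *Let $(u,v)\in X\times X'$ and $\Gamma(u,v)<\infty$. Then $u\in\operatorname{cl}\mathcal D(A)$. Moreover, for every vanishing sequence $\mathcal B$ there is $(w,y)\in A$ with $\rho_{\mathcal B}(u-w,v-y)=0$.*

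*Proof.* Choose $g$ as in (2) for $g_0=\gamma(u,v)$, and $P$ as in Lemma 2.6. For each $\omega$, the set
$$\{(P^{-1}(\xi-u),\,g^{-1}P^{\mathsf t}(\eta-v)):(\xi,\eta)\in G_\omega\}$$
is maximal monotone. By Minty's theorem it contains exactly one point of the form $(\theta(\omega),-\theta(\omega))$. The function $\theta$ has a measurable graph, so it is measurable. Thus
$$(w,y)=(u+P\theta,\;v-gP^{-\mathsf t}\theta)$$
is a measurable selection of $G$. The definition of $\gamma$ gives $g|\theta|^2\le g_0$. Hence $|\theta|\le1$ and $\|1_{B_n}\theta\|_\infty\to0$. It follows that $(w,y)\in A$ and $\rho_{\mathcal B}(u-w,v-y)=0$. Since $\|P\|$ can be taken arbitrarily small, $u\in\operatorname{cl}\mathcal D(A)$. $\square$

**Proposition 3.3.** *The only maximal monotone extension of $A$ in $X\times X^*$ is*
$$T=\{(u,v+s):(u,v)\in A,\ s\in X^s,\ s(u)=p(s)\}.$$
*For $u\in X$, $v\in X'$ and $s\in X^s$,*
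$$(\varphi_A-\pi)(u,v+s)=\Gamma(u,v)+p(s)-s(u)\ge0,\tag{3}$$
*and this quantity vanishes exactly on $T$.*

*Proof.* The identity in (3) is Lemma 3.1 with $t=0$. If $\Gamma(u,v)<\infty$, then $s(u)\le p(s)$ by Lemma 3.2. This proves the inequality and identifies the zero set. So $T$ consists of all points monotonically related to $A$.

It remains to see that $T$ is monotone. For two of its points,
$$\langle u_1-u_2,v_1+s_1-v_2-s_2\rangle=\int(u_1-u_2)\cdot(v_1-v_2)+s_1(u_1-u_2)+s_2(u_2-u_1),$$
and all three terms are nonnegative. $\square$

We call $T$ the *superposition operator* of $G$ on $X$. It equals $A$ if $X^*=X'$, and it agrees with $A$ at interior points of $\mathcal D(A)$. Let $T'$ and $T''$ denote the superposition operators of $G^\top$ on $X'$ and of $G$ on $X''$.

**Theorem 3.4.** *The following statements are equivalent:*

(a) *$T$ is of type (D);*

(b) *$\Sigma(s,t)=p(s)+p'(t)$ for all $s\in X^s$ and $t\in(X')^s$;*

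(c) *for all $u\in\mathcal D(A)$, all $v\in\mathcal D(A')$ and every vanishing sequence $\mathcal B$,*
$$\inf_{(w,y)\in A}\rho_{\mathcal B}(u-w,v-y)=0 .$$

*If they hold, then, with respect to the decomposition $X^*=X'\oplus X^s$,*
$$T^\sharp=T'\times\partial p.\tag{4}$$
*Explicitly, $(u+t+\zeta,v+s)\in\widetilde T$ if and only if $(u(\omega),v(\omega))\in G_\omega$ a.e., $t(v)=p'(t)$ and $\zeta\in\partial p(s)$.*

*Proof.* Let $\sigma$ be the closed convex hull, on $X\times X'$, of the function equal to $\pi$ on $A$ and to $+\infty$ elsewhere. Put $h(u,v+s)=\sigma(u,v)+p(s)$. Since $\sigma\ge\varphi_A$ on $X\times X'$, formula (3) gives $h\ge\varphi_A\ge\pi$. Also $h=\pi$ on $T$. Hence $h\in\mathcal H_T$. By Lemma 3.1 and (1),
$$(h^*-\pi)(v+s,\,u+t+\zeta)=\Gamma(u,v)+\Sigma(s,t)-t(v)+p^*(\zeta)-\zeta(s).\tag{5}$$

(a) $\Rightarrow$ (b). By Theorem 2.1, the expression (5) is nonnegative. For $(v,u)\in A'$ this reads $\Sigma(s,t)\ge t(v)+\zeta(s)-p^*(\zeta)$. Taking suprema over $v$ and $\zeta$ gives $\Sigma(s,t)\ge p'(t)+p(s)$.

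(b) $\Rightarrow$ (a). Now (5) equals
$$\big[\Gamma(u,v)+p'(t)-t(v)\big]+\big[p(s)+p^*(\zeta)-\zeta(s)\big].$$
By Proposition 3.3 for $A'$, the first bracket is nonnegative and vanishes exactly when $(v,u+t)\in T'$. The second is nonnegative and vanishes exactly when $\zeta\in\partial p(s)$. Theorem 2.1 gives (a) and (4).

(b) $\Rightarrow$ (c). Suppose that the infimum in (c) is $\delta>0$. The convex function $\varphi_A$ is finite on $\operatorname{conv}A$, and therefore so is $\Gamma$. By Lemma 3.2, $\rho_{\mathcal B}\ge\delta$ on the whole convex set $(u,v)-\operatorname{conv}A$. The Hahn–Banach theorem gives a linear functional $(s,t)\le\rho_{\mathcal B}$ that is at least $\delta$ on this set. Both $s$ and $t$ are continuous and annihilate all functions supported in $\Omega\setminus B_n$, so they are singular. Then $\Sigma(s,t)\le s(u)+t(v)-\delta$, which contradicts (b).

(c) $\Rightarrow$ (b). Fix singular $s$ and $t$, points $u\in\mathcal D(A)$ and $v\in\mathcal D(A')$, and $(w_0,y_0)\in A$. Choose $(F_n)$ adapted to $s$ and $t$, with $u-w_0$ and $v-y_0$ bounded on each $F_n$. Put $B_n=\Omega\setminus F_n$. Given $\varepsilon>0$, condition (c) provides $n$ and $(w,y)\in A$ with
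$$\|1_{B_n}(u-w)\|+\|1_{B_n}(v-y)\|<\varepsilon .$$
By pasting, we may assume that $(w,y)=(w_0,y_0)$ on $F_n$. Then $s(u-w)=s(1_{B_n}(u-w))$, and similarly for $t$. Therefore
$$s(u)+t(v)\le\Sigma(s,t)+(\|s\|+\|t\|)\varepsilon .$$
Let $\varepsilon\to0$ and take suprema over $u$ and $v$. $\square$

Formula (4) shows that, for an operator of type (D), the singular part of the extension has a potential even if $G$ has none. This allows the formula to be iterated.

**Corollary 3.5.** *For a superposition operator $T$ on a function space $X$, the following are equivalent:*

(a) *$T$ is of type (D\*);*

(b) *$T$ and $T''$ are of type (D);*

(c) *$T$ is of type $(\mathrm D^\infty)$.*

*If $X=X''$, they hold as soon as $T$ is of type (D).*

*Proof.* Since $X'''=X'$ and $A''=(A')^{-1}$, condition (c) of Theorem 3.4 is the same for $T'$ as for $T''$. So one of these operators is of type (D) exactly when the other is. Together with (4) and Remark 2.3, this proves (a) $\Leftrightarrow$ (b).

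Assume (b), and consider all operators of the form $T'\times\partial f$ or $T''\times\partial f$, up to isomorphism. They are of type (D). By (4) for $T'$ and $T''$, this family is stable under $\sharp$. It contains $T^\sharp$, so (c) holds. Clearly (c) implies (a).

Finally, if $X=X''$, the two norms are equivalent and $T=T''$. $\square$

Suppose that $X=X''$ and that $A$ satisfies the Brezis–Haraux condition [3], namely $\varphi_A<\infty$ on $\mathcal D(A)\times\mathcal R(A)$. Then Lemma 3.2 gives condition (c) of Theorem 3.4, so $T$ is of type $(\mathrm D^\infty)$.

**Example 3.6.** The hypothesis $X=X''$ cannot be omitted from the last assertion of the corollary. Let $X=c_0\times\ell^1$, so that $X'=\ell^1\times\ell^\infty$. Let $G$ be the graph of $\xi\mapsto(\xi_2,-\xi_1)+N(\xi)$, where $N$ is the normal cone operator of $\mathbb R^2_+$. Every $(\xi,\eta)\in G$ satisfies $\xi_1\ge0$ and $\xi_1+\eta_2\le0$.

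If $u\in\mathcal D(A)$ and $v\in\mathcal D(A')$, then $v_2\le0$. So $(0,(0,v_2))$ lies in $A$, and its $\rho_{\mathcal B}$-distance from $(u,v)$ is zero. Thus $T$ is of type (D).

On the other hand, $(\mathbf 1,0)\in\mathcal D(A'')$ and $0\in\mathcal R(A'')$, while $|1-w_1|+|y_2|\ge1$ pointwise for all $(w,y)\in A''$. So $T''$ is not of type (D), and $T$ is not of type (D\*).

## 4. Spaces on Which All Superposition Operators Are of Type (D)

**Definition 4.1.** A function space $X$ has the *separation property* if, for all $u\in X$, all $v\in X'$ and every vanishing sequence $\mathcal B$,
$$\inf\{\rho_{\mathcal B}(1_Cu,1_{\Omega\setminus C}v):C\text{ measurable}\}=0 .$$

Informally, elements of $X$ and of $X'$ cannot concentrate at the same place. The property is evident if $X$ or $X'$ has absolutely continuous norm: take $C=\Omega$ or $C=\emptyset$.

**Lemma 4.2.** *If $X$ has the separation property and $\mathcal D(A')\subseteq\operatorname{cl}\mathcal R(A)$, then $T$ is of type (D).*

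*Proof.* By continuity of $\rho_{\mathcal B}$, it suffices to check condition (c) of Theorem 3.4 for $v\in\mathcal R(A)$. Let $(u,y_1)$ and $(w_1,v)$ belong to $A$. For measurable $C$, the pair $(w,y)=1_C(w_1,v)+1_{\Omega\setminus C}(u,y_1)$ lies in $A$, and
$$(u-w,v-y)=\big(1_C(u-w_1),\,1_{\Omega\setminus C}(v-y_1)\big).$$
Now apply the separation property to $u-w_1$ and $v-y_1$. $\square$

**Theorem 4.3.** *Let $E$ be any Köthe space and $d\ge1$. Every superposition operator on $X=E^d$ is of type $(\mathrm D^\infty)$, and its extension is given by (4).*

*Proof.* Norm $X$ by $\|\,|u|\,\|_E$, so that $X'=(E')^d$ and $X''=(E'')^d$. Then $|u||v|\in L^1$ whenever $u\in X''$ and $v\in X'$. We verify the two hypotheses of Lemma 4.2.

Let $u\in X$, $v\in X'$ and $\mathcal B$ be given. Choose $g$ as in (2) for $g_0=|u||v|$. By Lemma 2.6, $g=ef$ with positive $e\in E$ and $f\in E'$. Put $C=\{|u|/e\le|v|/f\}$. Then
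$$|u|\le e\sqrt{g_0/g}\ \text{ on }C,\qquad|v|\le f\sqrt{g_0/g}\ \text{ on }\Omega\setminus C.$$
Hence $\rho_{\mathcal B}(1_Cu,1_{\Omega\setminus C}v)=0$, and $X$ has the separation property.

For the second hypothesis, translate $G$ by an element of $A$ so that $(0,0)\in G_\omega$. Let $(v,u)\in A'$ and $\varepsilon>0$. By Lemma 2.6 there are positive $e\in E$ and $f\in E'$ with $ef\ge|u||v|$ and $\|f\|\le\varepsilon$. As in Lemma 3.2, Minty's theorem gives a measurable $\theta$ with $(e\theta,v-f\theta)\in G_\omega$ a.e. Monotonicity with respect to $(u,v)$ and to $(0,0)$ yields, respectively,
$$e|\theta|\le|u|,\qquad f|\theta|\le|v|.$$
Multiplying these inequalities gives $|\theta|\le1$. So $(e\theta,v-f\theta)\in A$, and $v$ is within $\varepsilon$ of $\mathcal R(A)$.

Thus $T$ is of type (D). The same argument applies to $T''$ on $(E'')^d$, and Corollary 3.5 completes the proof. $\square$

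**Theorem 4.4.** *Let $X$ be a function space with $X=X''$. The following are equivalent:*

(a) *$X$ has the separation property;*

(b) *for every $m\ge1$, all superposition operators on $X^m$ are of type $(\mathrm D^\infty)$;*

(c) *all superposition operators on $X^2$ whose graphs $G_\omega$ are linear are of type (D).*

*Proof.* (a) $\Rightarrow$ (b). Let $u_1,\dots,u_m\in X$, $v_1,\dots,v_m\in X'$, $\mathcal B$ and $\varepsilon>0$ be given. Choose sets $C_{ij}$ with $\rho_{\mathcal B}(1_{C_{ij}}u_i,1_{\Omega\setminus C_{ij}}v_j)<\varepsilon$, and put $C=\bigcap_i\bigcup_jC_{ij}$. Then $C\subseteq\bigcup_jC_{ij}$ for each $i$, and $\Omega\setminus C\subseteq\bigcup_i(\Omega\setminus C_{ij})$ for each $j$. It follows that
$$\rho_{\mathcal B}(1_Cu_i,1_{\Omega\setminus C}v_j)<2m\varepsilon\quad\text{for all }i,j.$$
So $X^m$ has the separation property. Since it equals its second associate, Lemma 4.2 and Corollary 3.5 apply.

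(b) $\Rightarrow$ (c) is clear.

(c) $\Rightarrow$ (a). Let $u\in X$, $v\in X'$ and $\mathcal B$ be given. Points where $u=0$ can be put in $C$, and the remaining points where $v=0$ in its complement. We may therefore assume that $u$ and $v$ vanish on the same set. On that set let $G_\omega$ be the graph of the zero map. Elsewhere let
$$G_\omega=\{((\lambda u,\xi),(\eta,\lambda v)):\lambda\in\mathbb R,\ \xi,\eta\in\mathbb R^d,\ u\cdot\eta+\xi\cdot v=0\},$$
with $u$ and $v$ evaluated at $\omega$. This is a $2d$-dimensional subspace of $\mathbb R^{2d}\times\mathbb R^{2d}$ on which $\pi=0$, so it is maximal monotone.

The corresponding set $A$ contains $0$ and $((u,0),(0,v))$. Apply Theorem 3.4(c) to $(u,0)\in\mathcal D(A)$ and $0\in\mathcal D(A')$. For each $\varepsilon>0$ we obtain a measurable function $\lambda$ with $\rho_{\mathcal B}((1-\lambda)u,\lambda v)<\varepsilon$. The set $C=\{\lambda\le1/2\}$ then satisfies $\rho_{\mathcal B}(1_Cu,1_{\Omega\setminus C}v)<2\varepsilon$. $\square$

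**Example 4.5.** Let $G$ be the graph of the smooth, strictly monotone map
$$a(\xi_1,\xi_2)=(\sinh\xi_1+\xi_2,\ \operatorname{arsinh}\xi_2-\xi_1).$$
We have $a(\xi)\cdot\xi=\xi_1\sinh\xi_1+\xi_2\operatorname{arsinh}\xi_2$. The energy space over $(0,1)$ is therefore $X=\exp L\times L\log L$, with $X'=L\log L\times\exp L$. We claim that $T$ is not of type (D).

Put $\ell(\omega)=\log(1/\omega)$, $u=(\frac34\ell,0)$ and $v=a(-u)$. Then $u\in\mathcal D(A)$, $v\in\mathcal R(A)$ and $u_1+v_2=\frac32\ell$. For every $(w,y)\in A$, the function $z=w_1+y_2=\operatorname{arsinh}w_2$ has $e^z\in L^1$.

Suppose that Theorem 3.4(c) held for $B_n=(0,1/n)$. Then we could choose $(w,y)$ and $n$ so that $r=\frac32\ell-z$ has arbitrarily small norm in $\exp L(B_n)$, and in particular $\int_{B_n}e^{2r}<\infty$. By convexity,
$$1/\omega=e^{\frac23z+\frac13(2r)}\le\tfrac23e^z+\tfrac13e^{2r}$$
would then be integrable on $B_n$, which is false.

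## 5. Sums, Compositions and Differential Operators

For type (D), the next rule is known [20, 22]. We use the partial infimal convolution of Simons and Zălinescu [21]. The additional point is that the qualification condition survives in all higher duals.

**Theorem 5.1.** *Let $S$ and $T$ be operators of type $(\mathrm D^\infty)$ on Banach spaces $Y$ and $X$, and let $\Lambda:Y\to X$ be bounded and linear. If $\Lambda\mathcal D(S)$ meets $\operatorname{int}\mathcal D(T)$, then $S+\Lambda^*T\Lambda$ is of type $(\mathrm D^\infty)$.*

*Proof.* By translation, assume that $0\in\mathcal D(S)$ and $0\in\operatorname{int}\mathcal D(T)$. For a proper convex function $g$ on a product $U\times V$ of Banach spaces, write $g^\circ=g^{*\top}$, a function on $V^*\times U^*$. Consider the following conditions, with constants $r,c>0$:

(i) if $\|u\|\le r$, there is $v$ with $\|v\|\le c$ and $g(u,v)\le c$;

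(ii) $g(u,v)\ge r\|v\|-c\|u\|-c$ for all $(u,v)$.

Together they pass from $g$ to $g^\circ$. Indeed, (i) for $g$ gives (ii) for $g^\circ$ directly. If $\|v^*\|\le r$, then (ii) for $g$ shows that the convex function $u\mapsto c+\inf_v\{g(u,v)-\langle v,v^*\rangle\}$ majorizes $-c\|\cdot\|$. By the sandwich theorem it majorizes some $u^*$ with $\|u^*\|\le c$. This means that $g^\circ(v^*,u^*)\le c$.

Take $f\in\mathcal H_S$ and $g\in\mathcal H_T$, and let $f_n$ and $g_n$ be their $n$-fold images under $\circ$. All these functions majorize $\pi$. Since $T$ is bounded near $0$, $g$ satisfies (i) with $v\in T(u)$. The inequality $g\ge\varphi_T$ then gives (ii). Hence every $g_n$ satisfies (i). Moreover, $f_n(0,y^*)=0$ for $y^*\in S(0)$ and all $n$.

Next we compute a conjugate. Let $f$ and $g$ be convex functions on $U_1\times V_1$ and $U_2\times V_2$, with $f(0,\cdot)$ proper and $g$ satisfying (i). Let $\Lambda:U_1\to U_2$ and $\Theta:V_2\to V_1$ be bounded and linear, and put
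$$h(u,v)=\inf_{v_2}\{f(u,v-\Theta v_2)+g(\Lambda u,v_2)\}.$$
We claim that
$$h^\circ(v^*,u^*)=\min_{e^*\in U_2^*}\{f^\circ(v^*,u^*-\Lambda^*e^*)+g^\circ(\Theta^*v^*,e^*)\}.\tag{6}$$
The left side is $-\psi(0)$, where
$$\psi(e)=\inf_{u,v_1,v_2}\{f(u,v_1)+g(\Lambda u+e,v_2)-\langle u,u^*\rangle-\langle v_1+\Theta v_2,v^*\rangle\}.$$
The expression in braces in (6) is $\psi^*(e^*)$. The function $\psi$ is convex and bounded above near $0$. So either $\psi(0)=-\infty$, and both sides of (6) are $+\infty$, or $\psi$ has a subgradient at $0$. This proves (6).

Start with our representations $f$ and $g$ and with $\Theta=\Lambda^*$. By (6) and induction, the $n$-fold image $h_n$ is obtained from $f_n$ and $g_n$ by the same formula as $h$, with two linear maps one of which is the adjoint of the other. Therefore $h_n\ge\pi$ for all $n\ge0$.

The closure of $h$ majorizes $\pi$ too, and it has the same conjugates as $h$. By Theorem 2.1(a) and Remark 2.3, the set of $(y,y^*)\in Y\times Y^*$ at which $h^\circ=\pi$ is an operator of type $(\mathrm D^\infty)$. Since the minimum in (6) is attained, this set is $S+\Lambda^*T\Lambda$. $\square$

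**Corollary 5.2.** *Let $E$ be a Köthe space over an open set $\Omega\subseteq\mathbb R^N$. Let $Y$ be a Banach space of scalar or vector functions such that $\Lambda y=(D^\alpha y)_{|\alpha|\le m}$ is a bounded map into $E^d$. Let $T$ be a superposition operator on $E^d$. If $\Lambda Y$ meets $\operatorname{int}\mathcal D(T)$, then $\Lambda^*T\Lambda$ is of type $(\mathrm D^\infty)$.*

*Proof.* Combine Theorem 4.3 with Theorem 5.1 for $S=0$. $\square$

If $G_x$ is the graph of a monotone Carathéodory map $a(x,\cdot)$, then $\Lambda^*T\Lambda$ is the weak form of
$$\sum_{|\alpha|\le m}(-1)^{|\alpha|}D^\alpha a_\alpha(x,y,\dots,\nabla^my).$$
Singular terms can occur only when $\Lambda y$ lies on the boundary of $\mathcal D(T)$. For instance, let $E=L_M$ for an N-function $M$, and assume the growth condition
$$|a(x,\xi)|\le b(x)+c\,(M^*)^{-1}(M(c|\xi|)),\qquad b\in L_{M^*},$$
of the kind used in [8]. Then $\mathcal D(T)$ contains a ball around $0$. So the corollary applies to every closed subspace of $W^mL_M$, with no doubling condition on $M$ or $M^*$.

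## 6. Linear Operators

Let $T$ be a linear maximal monotone operator on a Banach space $X$, possibly multivalued or unbounded. Write $W$ for its graph, regarded as a Banach space. Define $K_T:W\to W^*$ by
$$\langle(x,x^*),K_T(y,y^*)\rangle=\langle x,y^*\rangle .$$

**Theorem 6.1.** *For a linear maximal monotone operator $T$, the following are equivalent:*

(a) *$T$ is of type (D\*);*

(b) *$T$ is of type (D) and $K_T$ is weakly compact;*

(c) *$T$ is of type $(\mathrm D^\infty)$.*

*Proof.* We may assume that $T$ is of type (D). Since $\pi$ is a bounded nonnegative quadratic form on $W$, there is a bounded linear map $U$ of $W$ into a Hilbert space with $\pi(w)=\|Uw\|^2$. Let $h=\pi$ on $W$ and $h=+\infty$ elsewhere. Then $h\in\mathcal H_T$. Identify $W^{**}$ with $W^{\perp\perp}\subseteq X^{**}\times X^{***}$. We have $h^{**}(w)=\|U^{**}w\|^2$ on $W^{**}$, and $h^{**}=+\infty$ elsewhere.

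For $w=(x^{**},x^{***})$ and $w'=(y^{**},y^{***})$ in $W^{**}$, put
$$\beta_1(w,w')=\langle x^{**},y^{***}\rangle,\qquad\beta_0(w,w')=\langle x^{**},y^{***}|_X\rangle .$$
These are the two extensions of the bilinear form of $K_T$ by iterated weak\* limits. They coincide exactly when $K_T^{**}W^{**}\subseteq W^*$, that is, when $K_T$ is weakly compact. Taking iterated limits in the polarized form of $\pi=\|U\cdot\|^2$ gives
$$\beta_1(w,w')+\beta_0(w',w)=2\,(U^{**}w\mid U^{**}w').$$
Hence the form $\delta=\beta_1-\beta_0$ is symmetric, and
$$h^{**}(w)-\beta_0(w,w)=\tfrac12\delta(w,w),\qquad h^{**}(w)-\pi(w)=-\tfrac12\delta(w,w).\tag{7}$$

Restrict the supremum defining $h^{**}$ to $X^*\times X$, where $h^*=\varphi_T^\top$. By Theorem 2.1(b),
$$h^{**}(w)\ge\varphi_T^*(x^{***}|_X,x^{**})\ge\beta_0(w,w).$$
So $\delta(w,w)\ge0$ for all $w$. On the other hand, $T$ is of type (D\*) if and only if $h^{**}\ge\pi$, which by (7) means that $\delta(w,w)\le0$ for all $w$. As $\delta$ is symmetric, this happens exactly when $\delta=0$. Thus (a) and (b) are equivalent.

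Assume that they hold. By (7), $T^{\sharp\sharp}=\{h^{**}=\pi\}$ has graph $W^{**}$. Its associated operator is $K_T^{**}$, which is weakly compact by Gantmacher's theorem. By the maximality of $T^\sharp$, we have $\widetilde T=W^{**}\cap(X^{**}\times X^*)$. So $T^\sharp$ is linear, and the bilinear form of $K_{T^\sharp}$ is the transpose of a restriction of $\beta_1$. Therefore $K_{T^\sharp}$ is weakly compact, and $T^\sharp$ satisfies (b) in turn. Induction gives (c), and (c) clearly implies (a). $\square$

Rocco's density theorem [17, Theorem 4.6] now applies to all the operators of Theorem 4.3 and Corollary 5.2, and to those satisfying Theorem 6.1(b). If $S$ is any of them, acting on a space $X$ with duality mapping $J$, then the sum of the graphs of $\widetilde S$ and $-\widetilde J$ is norm dense in $X^{**}\times X^*$.
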